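# A short proof of the error bound for doubly sparse regression on a predictor graph

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Finite sample bound; overlapping groups; undirected graphs.

*MSC 2010:* Primary 62J07.

*Abstract:* Stephenson, Ali & Darlington (2019) derived an error bound for doubly sparse regression from the theory of decomposable regularizers. We give a direct proof that uses one perturbation of the solution and the tail of a univariate normal variable. The published statement is false for large tuning parameters and for small curvature. We prove the corrected statement for every tuning parameter the original allows, with a constant 25 times smaller and without assuming that neighbours of true predictors are true predictors. The same proof gives the inequality exactly as published on an explicit range, and an example shows that this range cannot be enlarged.

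## 1. INTRODUCTION

When a regression has many predictors, a graph of their dependencies can guide the choice among them. Yu & Liu (2016) built such a graph into the latent group penalty of Obozinski, Jacob & Vert (2011), writing the coefficient vector as a sum of vectors supported on neighbourhoods. Stephenson, Ali & Darlington (2019) added an $\ell_1$ penalty on each summand and called the resulting model DSRIG. Their main result, Theorem 3.7, bounds its estimation error.

Their derivation follows that of Rao et al. (2013) for unit weights. It shows that the penalty is a decomposable norm, bounds its compatibility constant, controls the noise in the dual norm and then invokes a general theorem of Negahban et al. (2012). Li, Xu & Gao (2021) carried the estimator over to generalized linear models. The latest treatment we know, by He, Ali & Darlington (2026) for a reweighted penalty, still proceeds through decomposability.

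Here we prove the bound without that framework or any other quoted theorem. Under the original hypotheses the penalty is within a factor of two of a LASSO penalty, and this is close enough for a LASSO calculation to work directly on the summands. The published statement needs two corrections. We prove the corrected statement in full, and we determine exactly the range on which the uncorrected one holds.

Section 2 gives the model, the published bound and the origins of the method. Section 3 states the results and Section 4 shows that they are sharp. Section 5 compares the two proofs. The assumptions are in Appendix A and all proofs are in Appendix B.

## 2. METHODS AND MOTIVATION

Let $Y=X\beta+\epsilon$, where $X\ne0$ is an $n\times p$ matrix. An undirected graph on $\{1,\dots,p\}$ is given. The set $\mathcal N_i$ consists of node $i$ and its neighbours, and $d^{\max}=\max_i|\mathcal N_i|$. Write $S$ for the support of $\beta$ and $T$ for its complement. For $u\in\mathbb R^p$, the vector $u_B$ agrees with $u$ on the index set $B$ and is zero elsewhere.

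### 2.1. The Doubly Sparse Estimator

A *decomposition* of $u$ is a family $V=(V^{(1)},\dots,V^{(p)})$ with $\operatorname{supp}V^{(i)}\subseteq\mathcal N_i$ and $\sum_iV^{(i)}=u$. For positive weights $\tau_1,\dots,\tau_p$ and $\xi$, put

$$
P(V)=\sum_{i=1}^p\left(\tau_i\|V^{(i)}\|_2+\xi\|V^{(i)}\|_1\right),\qquad \mathcal L(u)=\frac1{2n}\|Y-Xu\|_2^2 .
$$

Let $\mathcal R(u)$ be the minimum of $P$ over decompositions of $u$. It is attained because $P$ is continuous and coercive. Given $\lambda>0$, a DSRIG estimate is any $\hat\beta=\sum_i\hat V^{(i)}$ for which $\hat V$ minimizes

$$
\mathcal L\Big(\sum_iV^{(i)}\Big)+\lambda P(V)\quad\text{subject to }\operatorname{supp}V^{(i)}\subseteq\mathcal N_i. \tag{1}
$$

### 2.2. The Published Bound

Let $\tau^{\min}$ and $\tau^{\max}$ be the extreme values of the $\tau_i$, and let $\sigma^{*\max}$ be the largest singular value among the matrices $X_{\mathcal N_i}^\top X_{\mathcal N_i}$. As in Appendix A, $a$ is the number of active summands of $\beta$, $\kappa$ is the curvature and $\sigma^2$ is the error variance. Define positive $\lambda_0$ and $\Psi\ge0$ by

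$$
\lambda_0^2=\frac{\sigma^2\sigma^{*\max}(\log p+d^{\max})}{(\tau^{\min})^2\,n},\qquad \Psi=\left(\tau^{\max}+\xi\sqrt{d^{\max}}\right)\sqrt a .
$$

Theorem 3.7 of Stephenson, Ali & Darlington (2019) asserts that, under (A1)–(A6) and for $\lambda\ge\lambda_0$, every estimate satisfies

$$
\|\hat\beta-\beta\|_2^2\le\frac{9\lambda_0^2\Psi^2}{\kappa} \tag{2}
$$

with probability at least $1-c_1\exp(-c_2\sqrt n)$, for some $c_1,c_2>0$. Their threshold for $\lambda$ is printed with the symbol $\sigma^{\max}$, which their derivation identifies with $\sigma^{*\max}$.

This cannot hold as written, for two reasons. First, $\hat\beta=0$ once $\lambda$ is large, so the right side must contain $\lambda$ in place of $\lambda_0$. Second, replacing $(X,\beta,\lambda)$ by $(cX,\beta/c,c\lambda)$ divides the left side by $c^2$ but leaves both $\lambda_0^2/\kappa$ and $\lambda^2/\kappa$ unchanged, so $\kappa$ must be squared. The bound of Rao et al. (2013) is printed in the same way in both respects. The corrected assertion, under the same hypotheses and with the same probability, is

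$$
\|\hat\beta-\beta\|_2^2\le\frac{9\lambda^2\Psi^2}{\kappa^2}. \tag{3}
$$

### 2.3. Origins of the Argument

Placing the error in a cone and then using curvature is the standard LASSO argument (Bickel, Ritov & Tsybakov, 2009). Moving the estimate a small step towards the target is the device in Lemma 8.1 of van de Geer (2014, arXiv version), which builds on Koltchinskii, Lounici & Tsybakov (2011). The same paper shows that decomposability can be weakened. For the sparse group penalty with disjoint groups, Stucky & van de Geer (2017) observed that the $\ell_1$ term alone can control both the inactive coordinates and the noise. Our proof of the last inequality in Lemma 3.1 is that of Rao et al. (2013).

We add two observations. The small step can be taken on the overlapping summands themselves, so no theory of $\mathcal R$ as a norm is needed. Also, Assumption (A4) puts the error in precisely the cone on which (A5) gives curvature, whether or not $\mathcal R$ is decomposable.

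## 3. ESTIMATOR PROPERTIES

Section 3.1 records what we need about the penalty and the noise, and Section 3.2 gives the error bound. Assumptions (A1) and (A2) are never used.

### 3.1. Properties of $\mathcal R$ and $\mathcal L$

**Lemma 3.1.** *Under (A3) and (A4), every $u\in\mathbb R^p$ satisfies*

$$
\xi\|u\|_1\le\mathcal R(u)\le2\xi\|u\|_1\qquad\text{and}\qquad\mathcal R(u_S)\le\Psi\|u\|_2 .
$$

Because of the first inequality, it is enough to control $z=-\nabla\mathcal L(\beta)=X^\top\epsilon/n$ one coordinate at a time.

**Lemma 3.2.** *Under (A6), for each $\theta>0$ the event $\|z\|_\infty\le\theta\lambda_0\tau^{\min}$ has probability at least $1-\exp(1-\theta^2n/2)$.*

### 3.2. Finite Sample Error Upper Bound

**Theorem 3.3.** *Assume (A3)–(A6) and let $0<\theta\le1/5$. With probability at least $1-\exp(1-\theta^2n/2)$, for all $\lambda\ge\lambda_0$ and every estimate $\hat\beta$,*

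$$
\|\hat\beta-\beta\|_2\le\frac{(1+\theta)\lambda\Psi}{2\kappa}. \tag{4}
$$

Taking $\theta=1/5$ gives (3) with $9/25$ in place of $9$. Since $n\ge\sqrt n$, the required probability holds with the absolute constants $c_1=e$ and $c_2=1/50$. The inequality as published also follows.

**Corollary 3.4.** *Assume (A3)–(A6), let $\lambda\ge\lambda_0$ and put $r=\lambda/(\lambda_0\sqrt\kappa)$. If $r<6$, then every estimate satisfies (2) with probability at least $1-\exp(1-\theta^2n/2)$, where $\theta=\min\{1/5,\ 6/r-1\}$. In particular, $c_1=e$ and $c_2=1/50$ serve whenever $r\le5$.*

## 4. SHARPNESS

Two predictors suffice to show that neither the factor $1/2$ in (4) nor the condition $r<6$ can be improved.

**Proposition 4.1.** *Fix any $\kappa>0$ and any ratio $\lambda/\lambda_0\ge1$. There are problems satisfying (A1)–(A6), one for each $n\ge2$ and all with the same graph, weights, $\beta$, $\sigma$, $\lambda$ and $X^\top X/n$, such that*

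$$
\|\hat\beta-\beta\|_2\to\frac{\lambda\Psi}{2\kappa}\ \text{ in probability},\qquad \liminf_{n\to\infty}\Pr\left(\|\hat\beta-\beta\|_2>\frac{\lambda\Psi}{2\kappa}\right)\ge\frac12 .
$$

*If $\kappa\le1/2$, then $X^\top X/n$ can be taken to have unit diagonal.*

The square of this limit is $r^2/36$ times the right side of (2). Hence the published assertion fails for every $r\ge6$, even if $c_1$ and $c_2$ may depend on all the quantities held fixed. Standardizing the predictors and setting $\lambda=\lambda_0$ does not rescue it: in the example, correlation $0.98$ gives $\kappa=0.01$ and $r=10$.

## 5. DISCUSSION AND FUTURE WORK

Table 1 compares the present proof with the argument laid out in Section 3 of Stephenson, Ali & Darlington (2019) and written out for unit weights by Rao et al. (2013).

TABLE 1: Ingredients of the two proofs.

| Earlier argument | Present argument |
|---|---|
| $\mathcal R$ is a norm | Not needed |
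| $\mathcal R$ is decomposable, using (A2) | Not needed |
| Bound on the dual norm | Comparison with $\ell_1$ |
| Tail bound for group norms (chi-squared maxima in Rao et al.) | Univariate normal tail |
| Compatibility constant | Same Cauchy–Schwarz step |
| Cone lemma and error theorem of Negahban et al. | One perturbation, giving (6) |

Dropping (A2) has practical content. That assumption makes $S$ a union of connected components, so on a connected graph it excludes every nonzero $\beta$ with a zero coordinate. Stephenson, Ali & Darlington (2019) report a connected graph for their brain imaging data and leave open whether a bound holds without (A2). Theorem 3.3 shows that it does.

The proof uses the noise and the threshold $\lambda_0$ only through the inequality $\|z\|_\infty\le\theta\lambda\xi$, so it also covers smaller tuning parameters. This matters because $\lambda_0$ does not shrink with $n$ when $X^\top X/n$ is fixed. Suppose that this matrix has unit diagonal, let $0<\delta<1$ and take $\lambda=(5\sigma/\xi)\sqrt{2\log(2p/\delta)/n}$. The union bound used for Lemma 3.2 gives $\|z\|_\infty\le\lambda\xi/5$ with probability at least $1-\delta$. On that event, (4) and $\Psi^2\le4\xi^2ad^{\max}$ yield

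$$
\|\hat\beta-\beta\|_2^2\le\frac{72\,\sigma^2a\,d^{\max}\log(2p/\delta)}{n\kappa^2}.
$$

Like the original theorem, ours requires $\tau^{\max}\le\xi$. We do not treat larger group weights, for which the penalty can be far from that of the LASSO.

## APPENDIX A: Assumptions

These are the hypotheses of Stephenson, Ali & Darlington (2019), in their order and our notation.

**(A1)** The given decomposition of $\beta$ attains $\mathcal R(\beta)$.

**(A2)** $\mathcal N_i\subseteq S$ whenever $i\in S$.

**(A3)** $\beta$ has a decomposition whose nonzero members are indexed by a set $A_0$ of size $a$.

**(A4)** $1\le\tau_i\le\xi$ for all $i$.

**(A5)** For some $\kappa>0$,

$$
\frac1{2n}\|X\Delta\|_2^2\ge\kappa\|\Delta\|_2^2\quad\text{whenever}\quad\mathcal R(\Delta_T)\le3\mathcal R(\Delta_S).
$$

**(A6)** $X$ is nonrandom and $\epsilon\sim N(0,\sigma^2I_n)$, with $\sigma>0$.

Assumption (A5) is their restricted strong convexity condition, since $\mathcal L(\beta+\Delta)-\mathcal L(\beta)-\langle\nabla\mathcal L(\beta),\Delta\rangle=\|X\Delta\|_2^2/(2n)$.

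## APPENDIX B: Proofs

*Proof of Lemma 3.1.* Any decomposition of $u$ has $P(V)\ge\xi\sum_i\|V^{(i)}\|_1\ge\xi\|u\|_1$. The decomposition $V^{(i)}=u_{\{i\}}$ has $P(V)=\sum_i(\tau_i+\xi)|u_i|\le2\xi\|u\|_1$. By (A3), $S$ splits into disjoint sets $B_i\subseteq\mathcal N_i$, $i\in A_0$. Two uses of the Cauchy–Schwarz inequality then give

$$
\mathcal R(u_S)\le\left(\tau^{\max}+\xi\sqrt{d^{\max}}\right)\sum_{i\in A_0}\|u_{B_i}\|_2\le\Psi\|u\|_2 .\qquad\blacksquare
$$

*Proof of Lemma 3.2.* The squared length of column $j$ of $X$ is a diagonal entry of $X_{\mathcal N_j}^\top X_{\mathcal N_j}$. So $z_j$ is centred normal with variance at most $\sigma^2\sigma^{*\max}/n^2$. With $m=\theta^2n/2$, the normal tail bound and a union bound give

$$
\Pr\left(\|z\|_\infty>\theta\lambda_0\tau^{\min}\right)\le2p\,e^{-m(\log p+d^{\max})}.
$$

For $m\ge1$ this is at most $2e^{-m}\le e^{1-m}$. For $m<1$ there is nothing to prove. $\blacksquare$

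*Proof of Theorem 3.3.* Work on the event of Lemma 3.2, where $\|z\|_\infty\le\theta\lambda\xi$ by (A4). Let $\hat V$ minimize (1) and put $\Delta=\hat\beta-\beta$. Since $\beta_T=0$, we have $\Delta_T=\sum_i\hat V^{(i)}_T$. Choose a decomposition $W$ of $\Delta_S$ with $P(W)=\mathcal R(\Delta_S)$. For $0<t<1$, the vectors

$$
\hat V^{(i)}-t\hat V^{(i)}_T-tW^{(i)},\qquad i=1,\dots,p,
$$

form a decomposition of $\hat\beta-t\Delta$.

Subtracting the $t\hat V^{(i)}_T$ increases no $\ell_2$ norm, and it lowers the $\ell_1$ part of $P$ by $t\xi\sum_i\|\hat V^{(i)}_T\|_1\ge t\xi\|\Delta_T\|_1$. Subtracting the $tW^{(i)}$ then raises $P$ by at most $tP(W)$. Minimality of $\hat V$ therefore gives

$$
\mathcal L(\hat\beta)-\mathcal L(\hat\beta-t\Delta)\le t\lambda\left\{\mathcal R(\Delta_S)-\xi\|\Delta_T\|_1\right\}. \tag{5}
$$

Here $\mathcal L(\hat\beta-t\Delta)=\|\epsilon-(1-t)X\Delta\|_2^2/(2n)$. Dividing (5) by $t$ and letting $t\downarrow0$ gives the first line of

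$$
\begin{aligned}
\frac1n\|X\Delta\|_2^2&\le\langle z,\Delta\rangle+\lambda\mathcal R(\Delta_S)-\lambda\xi\|\Delta_T\|_1\\
&\le(1+\theta)\lambda\mathcal R(\Delta_S)-(1-\theta)\lambda\xi\|\Delta_T\|_1\\
&\le(1+\theta)\lambda\left\{\mathcal R(\Delta_S)-\tfrac13\mathcal R(\Delta_T)\right\}.
\end{aligned}\tag{6}
$$

The second line uses $\langle z,\Delta\rangle\le\theta\lambda\xi\|\Delta\|_1$ and $\xi\|\Delta_S\|_1\le\mathcal R(\Delta_S)$. The third uses $\xi\|\Delta_T\|_1\ge\mathcal R(\Delta_T)/2$ and $(1-\theta)/2\ge(1+\theta)/3$, which is the condition $\theta\le1/5$.

The left side of (6) is nonnegative, so $\mathcal R(\Delta_T)\le3\mathcal R(\Delta_S)$. Now (A5), (6) and Lemma 3.1 give

$$
2\kappa\|\Delta\|_2^2\le\frac1n\|X\Delta\|_2^2\le(1+\theta)\lambda\Psi\|\Delta\|_2,
$$

and (4) follows. $\blacksquare$

*Proof of Corollary 3.4.* Since $(1+\theta)r\le6$, the right side of (4) is at most $3\lambda_0\Psi/\sqrt\kappa$. $\blacksquare$

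*Proof of Proposition 4.1.* Take $p=2$, no edges and $\tau_1=\tau_2=\xi=\sigma=1$. Decompositions are then unique and $\mathcal R=2\|\cdot\|_1$. Fix $g\ge2\kappa$, with $g=1$ if $\kappa\le1/2$, and choose $X$ so that

$$
G=\frac{X^\top X}{n}=\begin{pmatrix}g&g-2\kappa\\ g-2\kappa&g\end{pmatrix}.
$$

The least eigenvalue of $G$ is $2\kappa$, with unit eigenvector $v=(1,-1)^\top/\sqrt2$. The value $\lambda_0^2=g(1+\log2)$ does not depend on $n$, so neither does $\lambda$. Let $\beta=bv$ for a fixed $b>\sqrt2\lambda/\kappa$. Then (A1)–(A6) hold with $a=2$ and $\Psi=2\sqrt2$.

Consider

$$
\tilde\beta=\beta+G^{-1}(z-\lambda\Psi v)=\left(b-\frac{\lambda\Psi}{2\kappa}\right)v+G^{-1}z .
$$

The coefficient of $v$ is positive and $z\sim N(0,G/n)$, so $\tilde\beta$ has signs $(+,-)$ with probability tending to one. On that event the strictly convex function $\mathcal L+\lambda\mathcal R$ has gradient $G(\tilde\beta-\beta)-z+\lambda\Psi v=0$ at $\tilde\beta$, so $\hat\beta=\tilde\beta$. This gives the limit in probability. On the same event,

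$$
\|\hat\beta-\beta\|_2\ge-\langle v,\hat\beta-\beta\rangle=\frac{\lambda\Psi-\langle v,z\rangle}{2\kappa},
$$

and $\langle v,z\rangle<0$ has probability $1/2$. $\blacksquare$

## BIBLIOGRAPHY

Bickel, P. J., Ritov, Y., & Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 1705–1732.

He, J. W., Ali, R. A., & Darlington, G. (2026). *Proximal projection for doubly sparse regularized models*, arXiv:2605.05093.

Koltchinskii, V., Lounici, K., & Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39, 2302–2329.

Li, Y., Xu, W., & Gao, X. (2021). Graphical-model based high dimensional generalized linear models. *Electronic Journal of Statistics*, 15, 1993–2028.

Negahban, S. N., Ravikumar, P., Wainwright, M. J., & Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27, 538–557.

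Obozinski, G., Jacob, L., & Vert, J. P. (2011). *Group lasso with overlaps: The latent group lasso approach*, arXiv:1110.0413.

Rao, N., Cox, C., Nowak, R., & Rogers, T. T. (2013). Sparse overlapping sets lasso for multitask learning and its application to fMRI analysis. *Advances in Neural Information Processing Systems*, 26, 2202–2210.

Stephenson, M., Ali, R. A., & Darlington, G. A. (2019). Doubly sparse regression incorporating graphical structure among predictors. *The Canadian Journal of Statistics*, 47, 729–747.

Stucky, B. & van de Geer, S. (2017). Sharp oracle inequalities for square root regularization. *Journal of Machine Learning Research*, 18; arXiv:1509.04093.

van de Geer, S. (2014). Weakly decomposable regularization penalties and structured sparsity. *Scandinavian Journal of Statistics*, 41, 72–86; arXiv:1204.4813.

Yu, G. & Liu, Y. (2016). Sparse regression incorporating graphical structure among predictors. *Journal of the American Statistical Association*, 111, 707–720.
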